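\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cc}{\bm{c}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title{Edges, corners and the best possible accuracy of separable pseudo best estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider polynomial regression on an $N\times N$ lattice with stationary errors whose spectral density is smooth and positive. We determine how closely a pseudo best estimator (PBE) with a nonrandom separable working covariance can approach the generalized least squares estimator. The relative excess variance of a fixed stationary PBE has an edge term of order $N^{-1}$, which a suitable choice removes. A corner term of order $N^{-2}$ remains, and we obtain its exact minimum over all Kronecker products, stationary or not. In a model with an intercept, this minimum vanishes only if the errors are separable. For a constant mean and isotropic Mat\'ern errors with smoothness $\nu$ and range $r$, where $r$ and $N/r$ are large, the edges and the corners compete. The smallest relative excess variance then has exact order
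$\min\{(r/N)^{(2\nu+2)/(2\nu+1)},\,r^{2\nu+2}/N^2\}$.
We also obtain the sharp constant when $r\ll N\ll r^{2\nu+2}$.
\end{abstract}

\section{Introduction}

Trend surfaces are often fitted to large data sets on a lattice. Since the generalized least squares estimator (GLSE) involves a large inverse matrix, Hirano (2012) replaced the covariance matrix by a Kronecker product of two autoregressive covariance matrices. He derived the asymptotic covariance matrix of this pseudo best estimator (PBE), following Grenander and Rosenblatt (1957) and Yajima and Matsuda (2008).

For a polynomial trend, that limit is the same for the PBE, the least squares estimator (LSE) and the GLSE. It therefore does not say what the separable approximation gains, or which approximation is best. Hirano's simulations do show differences. The PBE usually beats the LSE, and it tends to improve with the autoregressive order, even for isotropic Mat\'ern errors. We ask how far this improvement can go.

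Our main contributions are two lower bounds with matching constructions. Both hold for every nonrandom Kronecker product, even one chosen with knowledge of the true covariance and the regressors. The first concerns a fixed smooth positive spectral density. It gives the exact coefficient of $N^{-2}$ in the smallest relative excess variance, as a sum over the four corners of the lattice. The second concerns the mean of a Mat\'ern field and is uniform in the range $r$, provided that $r$ and $N/r$ are large. Weights that are efficient along the edges are forced by separability to be inefficient at the corners. When $N\le r^{2\nu+2}$, the best compromise has the exponent $(2\nu+2)/(2\nu+1)$. For the exponential covariance, it improves the excess $r/N$ of the LSE to $(r/N)^{3/2}$ and no further.

The closest statistical work is on time series. Toyooka (1985, 1986) compared the LSE and the GLSE to second order, and Ginovyan (2026) reviews the best linear unbiased estimation of a mean. Our preliminary Theorem 1 is a lattice analogue of such comparisons. Quarter-plane operators are a standard tool for Toeplitz matrices on a square (B\"ottcher and Silbermann 2006), and corner terms appear in trace expansions (Pfirsch 2018). Kronecker approximations have been optimized in Frobenius norm (Genton 2007) and in condition number (Li 2026), but these criteria do not determine the variance for a given trend. We know of no earlier sharp lower bound for this variance over separable working covariances.

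Section 2 defines the model and the criterion, and Section 3 states the results. Section 4 compares the edge term with Hirano's simulations, and Section 5 concludes. The lemmas and the proofs are in Appendices A and B.

\section{Regression model and separable estimators}

We observe
\[
y_t=X_t'\beta+\epsilon_t,\qquad t\in\{1,\dots,N\}^2,\quad \beta\in\mathbb R^p,
\]
where $\{\epsilon_t\}$ is stationary with mean zero, covariance function $\gamma$ and covariance matrix $\Sigma$. Put $\Pi=(-\pi,\pi]$, $z=e^{i\lambda}$ and $z_j=e^{i\lambda_j}$. Let $dm$ be Lebesgue measure on $\Pi$ or $\Pi^2$, normalized to have mass one. A hat on a function denotes its Fourier coefficients. The spectral density is $f(\lambda)=\sum_k\gamma(k)e^{ik'\lambda}$. Its scale is irrelevant, so we take $f(0,0)=1$.

For nonrandom positive definite $N\times N$ matrices $\tilde\Sigma_1,\tilde\Sigma_2$, the PBE is
\[
\hat\beta_{PBE}=(X'\tilde\Sigma^{-1}X)^{-1}X'\tilde\Sigma^{-1}y,
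\qquad \tilde\Sigma=\tilde\Sigma_1\otimes\tilde\Sigma_2 .
\]
Replacing $\tilde\Sigma$ by $I$ gives the LSE, and replacing it by $\Sigma$ gives the GLSE. Define the relative excess variance and its smallest value by
\[
\Delta_N(\tilde\Sigma)=\operatorname{tr}\{\operatorname{Var}(\hat\beta_{GLSE})^{-1}\operatorname{Var}(\hat\beta_{PBE})\}-p,
\qquad
\Delta_N^*=\inf_{\tilde\Sigma_1,\tilde\Sigma_2}\Delta_N(\tilde\Sigma_1\otimes\tilde\Sigma_2).
\]
These quantities are nonnegative and do not depend on the basis of regressors. A stationary PBE has $\tilde\Sigma_i=T_N(g_i)$, where $T_N(g)=(\hat g(t-t'))_{t,t'=1}^N$. In Hirano's PBE, each $1/g_i$ is a trigonometric polynomial.

\section{Excess variance of $\hat\beta_{LSE}$ and $\hat\beta_{PBE}$}

We use the following assumptions.

\medskip\noindent
(a) $f$ is fixed, positive and infinitely differentiable on the torus.

\noindent
(b) $X_t=(\xi_1(t/N),\dots,\xi_p(t/N))'$ for fixed linearly independent polynomials $\xi_j$.

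\noindent
(c) $X_t=1$ and $\gamma(k)\propto(\|k\|/r)^\nu K_\nu(\|k\|/r)$, where $K_\nu$ is the modified Bessel function, $\nu>0$ is fixed and $r$ may vary with $N$.

\medskip
Assumption (b) covers any set of monomials, including Hirano's regressor $t_1t_2$. We take the $\xi_j$ orthonormal on $[0,1]^2$ and put $K=\sum_j\xi_j^2$. With an intercept, $K\ge1$ everywhere. Every fixed Mat\'ern model satisfies (a). Hirano's range parameter is $\rho=2\sqrt\nu\,r$.

Define the slices $f_1(\lambda)=f(\lambda,0)$ and $f_2(\lambda)=f(0,\lambda)$, and let
\[
\Psi(x)=x-1-\log x .
\]

\begin{theorem}
Assume (a) and (b). Let $g_1,g_2$ be fixed, positive, even and smooth, with $g_i(0)=1$. Then $N\Delta_N(T_N(g_1)\otimes T_N(g_2))$ converges to
\[
D_1\int_0^1\{K(0,u)+K(1,u)\}\,du+D_2\int_0^1\{K(u,0)+K(u,1)\}\,du,
\]
where
\[
D_i=\int\frac{\Psi(f_i/g_i)}{|1-z|^2}\,dm .
\]
\end{theorem}

The LSE is the case $g_i=1$. We have $D_i=0$ exactly when $g_i=f_i$. Hirano's Yule--Walker fit aims instead at the covariances $\gamma(k,0)$, that is, at the marginal density $\int f(\lambda,\lambda_2)\,dm(\lambda_2)$. For Mat\'ern errors, the ratio of this marginal to $f_1$ has a strict minimum at $0$, by Lemma 4. Hence even a perfect fit of all the axis covariances leaves $D_i>0$.

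To describe what remains after the edge term is removed, put
\[
h(\lambda_1,\lambda_2)=\frac{f(\lambda_1,\lambda_2)}{f_1(\lambda_1)f_2(\lambda_2)} .
\]
For a corner $\cc\in\{0,1\}^2$ and a function $F$, let $F_{\cc}(\lambda)=F((-1)^{c_1}\lambda_1,(-1)^{c_2}\lambda_2)$. Let $Q(F)$ be the operator on $\ell^2(\mathbb N_0^2)$ with entries $\hat F(j-k)$. It is positive definite and boundedly invertible when $F$ is positive and continuous. Define
\[
\tau_{\cc}(j)=\sum_{k_1>j_1}\sum_{k_2>j_2}\hat h_{\cc}(k)\quad(j\in\mathbb N_0^2),
\qquad
\Gamma_{\cc}=\langle\tau_{\cc},Q(h_{\cc})^{-1}\tau_{\cc}\rangle .
\]

\begin{theorem}
Under (a) and (b),
\[
\lim_{N\to\infty}N^2\Delta_N^*
=\lim_{N\to\infty}N^2\Delta_N\bigl(T_N(f_1)\otimes T_N(f_2)\bigr)
=\sum_{\cc}K(\cc)\,\Gamma_{\cc}.
\]
All four $\Gamma_{\cc}$ vanish if and only if $f(\lambda_1,\lambda_2)=f_1(\lambda_1)f_2(\lambda_2)$.
\end{theorem}

Thus, with an intercept, $\Delta_N^*=o(N^{-2})$ only for separable errors. Under axial symmetry the four constants are equal, so the same conclusion holds for the regressor $t_1t_2$. Nonstationary factors do not even improve the constant.

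Theorem 2 keeps the covariance fixed. If the range is many lattice spacings, a slower rate holds until $N$ is very large. The next two theorems are our main results.

\begin{theorem}
Assume (c) and put
\[
\delta=\min\left\{\Bigl(\frac rN\Bigr)^{\frac{2\nu+2}{2\nu+1}},\ \frac{r^{2\nu+2}}{N^2}\right\}.
\]
There are $A,c,C>0$, depending only on $\nu$, such that for all $r\ge A$ and $N\ge Ar$,
\[
c\,\delta\le\Delta_N^*\le C\delta,\qquad c\,\frac rN\le\Delta_N(I)\le C\frac rN .
\]
The upper bound for $\Delta_N^*$ is achieved by a product of two stationary autoregressive models of order at most $N/2$.
\end{theorem}

The two expressions in $\delta$ agree at $N=r^{2\nu+2}$. Above this point our autoregressive models approximate the slices $f_i$. Below it they approximate $f_i+\delta$, so an artificial nugget is added to each factor.

\begin{theorem}
Assume (c). If $N/r\to\infty$ and $N/r^{2\nu+2}\to0$, then
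\[
(N/r)^{\frac{2\nu+2}{2\nu+1}}\Delta_N^*\to\kappa_\nu\in(0,\infty),
\]
where, with the infimum over positive measurable functions,
\[
\kappa_\nu=\inf_\varphi\left\{\frac4\pi\int_0^\infty\Psi(\varphi(u))\,du
+\frac4{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{\varphi(u_1)\varphi(u_2)}{(u_1^2+u_2^2)^{\nu+1}}\,du_1du_2\right\}.
\]
\end{theorem}

Here $\varphi$ is the ratio $f_i/g_i$ as a function of rescaled wavelength. The first integral is the cost of the edges, and the second is the cost of the corners. The choice $\varphi=1$ makes the first zero and the second infinite.

\section{Numerical comparison}

For the regressor $t_1t_2$ we have $K=9u_1^2u_2^2$. Theorem 1 then approximates the variance ratio to the GLSE by $1+3(D_1+D_2)/N$. The table gives this value for Hirano's two autoregressive error models, using (B.3) and population Yule--Walker coefficients. His Monte Carlo ratios (Hirano 2012, Table 4) are in parentheses. The PBE is the AR(1)$\times$AR(1) fit.

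\begin{center}
\begin{tabular}{llccc}\hline
errors & estimator & $D_1+D_2$ & $N=20$ & $N=60$\\\hline
AR(1)$\times$AR(2) & LSE & 0.809 & 1.121 (1.066) & 1.040 (1.053)\\
AR(1)$\times$AR(2) & PBE & 1.780 & 1.267 (1.172) & 1.089 (1.090)\\
AR(1)$\times$AR(1) & LSE & 8.526 & 2.279 (1.929) & 1.426 (1.379)\\\hline
\end{tabular}
\end{center}

The approximation is rough at $N=20$ and close at $N=60$. It also shows that the loss of the PBE to the LSE in the first two rows is systematic.

\section{Conclusion and future studies}

For polynomial trends and a fixed smooth positive spectral density, the product of the two spectral slices is optimal among separable working covariances through order $N^{-2}$. For the mean of a Mat\'ern field with $r$ and $N/r$ large, we have found the exact order of the smallest excess, and its constant when $r\ll N\ll r^{2\nu+2}$.

Our bounds concern nonrandom working covariances, and we have not studied the cost of estimating them. Theorems 3 and 4 are proved only for a constant mean. Their extension to other trends and to higher dimensions remains open.

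\section*{Appendix A : Technical Lemmas}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Order symbols for vectors and arrays refer to the Euclidean norm. Since $\int|1-z^k|^2|1-z|^{-2}dm=k$, every power series $F$ with real, rapidly decreasing coefficients satisfies
\begin{equation}\label{fejer}
\int\frac{2\operatorname{Re}\{F(1)-F(z)\}}{|1-z|^2}\,dm=F'(1).
\end{equation}
Let $g$ be positive, even and smooth, with $g(0)=1$. Its \emph{autoregressive factor} is $\psi(z)=\exp\{\sum_{k\ge1}\widehat{\log g}(k)(1-z^k)\}$. We have $|\psi|^2=1/g$ and $\psi(1)=1$. Both $\psi$ and $1/\psi$ have real, rapidly decreasing Taylor coefficients. We write $\phi_i$ for the factor of $f_i$.

\begin{lemma}
Let $\sum_{j\ge0}b_jz^j=(\psi(z)-1)/(1-z)$. For a polynomial $q$, put $\bm q=(q(t/N))_{t=1}^N$. Then
\[
T_N(g)^{-1}\bm q=\bigl(q(t/N)+q(0)b_{t-1}+q(1)b_{N-t}\bigr)_{t=1}^N+O(N^{-1}).
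\]
\end{lemma}

\begin{proof}
The $b_j$ decrease rapidly. The sequence $(1+b_j)1(j\ge0)$ consists of the partial sums of the coefficients of $\psi$. Its convolution with $\hat g$ consists of the partial sums for $g\psi=1/\psi(1/z)$, and so equals $1$ at every $j\ge0$. Thus
\begin{equation}\label{half}
\sum_{k\ge0}\hat g(j-k)b_k=\sum_{k<0}\hat g(j-k),\qquad j\ge0 .
\end{equation}
Since $g$ is even, $\sum_{k\in\mathbb Z}\hat g(t-k)q(k/N)=q(t/N)+O(N^{-2})$ uniformly for $1\le t\le N$. The terms with $k\le0$ contribute $q(0)\sum_{k\le0}\hat g(t-k)+O(N^{-1}t^{-2})$, and those with $k>N$ behave symmetrically. By (\ref{half}), the two boundary terms in the statement restore these contributions. Hence $T_N(g)$ maps the stated vector to $\bm q+O(N^{-1})$. Finally, $\|T_N(g)^{-1}\|\le1/\min g$.
\end{proof}

For $W\in\ell^2(\mathbb N_0^2)$, let $\iota_{\cc}W$ be the array that places $W$ at the corner $\cc$. That is, $(\iota_{\cc}W)_t=W(j)$, where $j_i=t_i-1$ if $c_i=0$ and $j_i=N-t_i$ if $c_i=1$. Approximation by finitely supported sequences gives
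\begin{equation}\label{iota}
\Sigma\,\iota_{\cc}W=\iota_{\cc}Q(f_{\cc})W+o(1),\qquad
\langle\iota_{\cc}W,\iota_{\cc'}W'\rangle\to1(\cc=\cc')\langle W,W'\rangle .
\end{equation}

\begin{lemma}
Assume (a) and put $G=T_N(f_1)\otimes T_N(f_2)$. There are $W_{\cc}\in\ell^2(\mathbb N_0^2)$ with $\langle W_{\cc},Q(f_{\cc})W_{\cc}\rangle=\Gamma_{\cc}$ such that, for every polynomial $\xi$ and $x_t=\xi(t/N)$,
\[
\Sigma^{-1}x=G^{-1}x-\sum_{\cc}\xi(\cc)\,\iota_{\cc}W_{\cc}+o(1).
\]
\end{lemma}

\begin{proof}
By linearity, let $\xi=q_1\otimes q_2$, so that $G^{-1}x=Z_1\otimes Z_2$. The function $h-1$ vanishes on both axes. Hence $h-1=(1-z_1)(1-z_2)F$ with $F$ smooth, and telescoping gives $\hat F(j)=\tau_{\bm0}(j)$ for $j\in\mathbb N_0^2$.

Extend $Z_i$ by zero and let $\nabla$ be the backward difference. Then $(\Sigma-G)G^{-1}x$ is the restriction to the square of $\widehat{f_1f_2F}*(\nabla Z_1\otimes\nabla Z_2)$. By Lemma 1,
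\[
\nabla Z_i=\bigl(q_i(0)\hat\phi_i(t-1)-q_i(1)\hat\phi_i(N+1-t)\bigr)_{t\in\mathbb Z}+O(N^{-1/2}).
\]
Multiplying out, we obtain
\[
\Sigma G^{-1}x-x=\sum_{\cc}\xi(\cc)\,\iota_{\cc}R_{\cc}+O(N^{-1/2}).
\]
With $\phi=\phi_1\otimes\phi_2$, the sequence $R_{\bm0}$ consists of the coefficients of $f_1f_2F\phi=F/\bar\phi$ on $\mathbb N_0^2$. The other $R_{\cc}$ are obtained by replacing $f$ with $f_{\cc}$. Put $W_{\cc}=Q(f_{\cc})^{-1}R_{\cc}$. The expansion follows from (\ref{iota}) and $\|\Sigma^{-1}\|\le1/\min f$.

The coefficients of $\phi$ and $1/\phi$ are supported on $\mathbb N_0^2$. Therefore $R_{\bm0}=Q(1/\bar\phi)\tau_{\bm0}$, $Q(1/\phi)=Q(\phi)^{-1}$ and $Q(h)=Q(\bar\phi)Q(f)Q(\phi)$. These identities give $\langle R_{\bm0},Q(f)^{-1}R_{\bm0}\rangle=\Gamma_{\bm0}$. The other corners are the same.
\end{proof}

The next lemma says that a matrix of low rank cannot be corrected locally without raising its rank.

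\begin{lemma}
Fix $l$. Let $Z=UV'$, where $U,V\in\mathbb R^{N\times l}$ have uniformly bounded entries and $U'U/N$, $V'V/N$ have positive definite limits. If $H=O(1)$ and $\operatorname{rank}(Z+H)\le l$, then $\max_t|H_t|=O(N^{-1/2})$.
\end{lemma}

\begin{proof}
Let $P_1,P_2$ be the orthogonal projections onto the ranges of $U,V$. Their rows have norm $O(N^{-1/2})$, so all entries of $P_1H$ and $(I-P_1)HP_2$ are $O(N^{-1/2})$. Split the matrices into blocks according to $P_1,P_2$. The only nonzero block of $Z$ is $Z_{11}$, and its singular values have order $N$. The rank condition makes the Schur complement vanish:
\[
H_{22}=H_{21}(Z_{11}+H_{11})^{-1}H_{12}=O(N^{-1}).
\]
This bounds the remaining part $(I-P_1)H(I-P_2)$.
\end{proof}

Under (c), put
\[
s=\nu+1,\qquad S=f_1=f_2,\qquad \chi(\lambda)=\min(1,r^2\lambda^2),\qquad \eta=(r/N)^2 .
\]
Constants $c,C$ depend only on $\nu$ and on any auxiliary object declared fixed.

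\begin{lemma}
Under (c), $S\le1$ and $f\ge S\otimes S$, the latter strictly when $\lambda\in\Pi^2$ and $\lambda_1\lambda_2\ne0$. If $r\ge1$, then on $\Pi^2$,
\[
f\asymp(1+r\|\lambda\|)^{-2s},\qquad
|\partial^\alpha f|\le Cr^{|\alpha|}f\quad(|\alpha|\le4),
\]
\begin{equation}\label{inter}
f-S\otimes S\le C\min\{S(\lambda_1),S(\lambda_2)\}\,\chi(\lambda_1)\chi(\lambda_2).
\end{equation}
\end{lemma}

\begin{proof}
The Mat\'ern covariance is a Gaussian scale mixture (Mat\'ern 1960). Thus $\gamma(k)=\int_0^1q^{\|k\|^2}d\mu(q)$ for a nondegenerate positive measure $\mu$. Summing the Fourier series gives $f=E\{\vartheta_q(\lambda_1)\vartheta_q(\lambda_2)\}$ for a nondegenerate random $q\in(0,1)$. Here, by Jacobi's triple product,
\[
\vartheta_q(\lambda)=\frac{\sum_kq^{k^2}z^k}{\sum_kq^{k^2}}
=\prod_{k\ge1}\left\{1-\frac{4q^{2k-1}\sin^2(\lambda/2)}{(1+q^{2k-1})^2}\right\}.
\]
This lies in $(0,1]$ and decreases strictly in $q$ when $\lambda\ne0$. Hence $S=E\vartheta_q\le1$, and Chebyshev's association inequality gives the comparison with $S\otimes S$.

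The aliasing formula is
\begin{equation}\label{alias}
f(\lambda)\propto\sum_{k\in\mathbb Z^2}(1+r^2\|\lambda+2\pi k\|^2)^{-s}.
\end{equation}
The terms with $k\ne0$ sum to $O(r^{-2s})$, and every term satisfies the derivative bound. This proves the two estimates for $f$. They imply $|\partial^\alpha(1-1/h)|\le Cr^{|\alpha|}$. The function $1-1/h$ vanishes on both axes and is even in each variable. Taylor's formula in each variable gives $1-1/h\le C\chi\otimes\chi$, and (\ref{inter}) follows.
\end{proof}

From now on, identify $a\in\mathbb R^N$ with $a(z)=\sum_ta_tz^{t-1}$, and likewise for arrays. The explicit solution used below is a case of the Christoffel--Darboux formula (Grenander and Szeg\H{o} 1958).

\begin{lemma}
Let $w$ be a positive even trigonometric polynomial of degree at most $N/2$, with $w(0)=1$. Put $n(w)=\bm1'T_N(1/w)^{-1}\bm1$ and $a_w=T_N(1/w)^{-1}\bm1/n(w)$. Then
\[
n(w)=N+2\int\frac{\log w}{|1-z|^2}\,dm,\qquad
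\frac{|a_w|^2}{w}=\frac{\Omega_w}{n(w)^2|1-z|^2},
\]
where $0\le\Omega_w\le4$ and $|\int_I(\Omega_w-2)\,d\lambda|\le8/N$ for every interval $I\subset\Pi$.
\end{lemma}

\begin{proof}
Write $w=|\psi|^2$, where the real polynomial $\psi$ has no zero in the closed disc and $\psi(1)=1$. The polynomial $F(z)=\{\psi(z)-z^N\psi(1/z)\}/(1-z)$ has degree below $N$, and
\[
(1-z)F/w=1/\psi(1/z)-z^N/\psi(z).
\]
Taking partial sums shows that the coefficients of $F/w$ at $0,\dots,N-1$ all equal $1$. Thus $F=T_N(1/w)^{-1}\bm1$ and $n(w)=F(1)=N-2\psi'(1)$. Applying (\ref{fejer}) to $\log\psi$ gives the first formula.

The second holds with $\Omega_w=|1-B|^2=2-2\operatorname{Re}B$, where $B=z^N\psi(1/z)/\psi(z)$. By the maximum principle, $|B(z)|\le|z|^{N/2}$ in the disc. In $\int_IB\,d\lambda=\int B\,dz/(iz)$, replace the arc by two radii. This bounds the modulus by $2\int_0^1x^{N/2-1}dx=4/N$.
\end{proof}

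Call a positive even smooth periodic function $v$ \emph{regular} if $v(0)=1$ and, for a fixed $C$,
\[
|(\log v)'|\le Cr,\quad |(\log v)''|\le Cr^2,\quad v(\lambda+t)\le C(1+r|t|)^{2s}v(\lambda).
\]

\begin{lemma}
If $v$ is regular, $r\ge1$ and $N/r$ is large, there is a $w$ as in Lemma 5 such that $w/v=1+O(\eta)$ uniformly and
\[
n(w)=N+2\int\frac{\log v}{|1-z|^2}\,dm+O(N\eta).
\]
\end{lemma}

\begin{proof}
Fix an integer $k>s+2$ and put $P=\lfloor N/(2k)\rfloor$. Let $J(t)$ be the Jackson kernel, the probability density on $\Pi$ proportional to $\{\sin(Pt/2)/\sin(t/2)\}^{2k}$. Its degree is at most $N/2$, and $J(t)\le CN(1+N|t|)^{-2k}$. Hence
\[
\int J(t)|t|^j(1+r|t|)^{2s}dt\le CN^{-j},\qquad j=0,2 .
\]
Since $J$ is even, Taylor's formula gives $|J*v-v|\le C\eta v$. Put $w=J*v/(J*v)(0)$. Differentiating under the convolution gives $|w'|\le Crw$ and $|w''|\le Cr^2w$. By evenness, $|\log(w/v)|\le C\min(\eta,r^2\lambda^2)$. The integral of this bound against $|1-z|^{-2}$ is $O(N\eta)$.
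\end{proof}

\section*{Appendix B : Proofs of Theorems 1--4}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

For Theorems 1 and 2, put $Z=\tilde\Sigma^{-1}X$, $Z^*=\Sigma^{-1}X$, $\mathcal I=X'Z^*$ and $M=Z(X'Z)^{-1}\mathcal I$. A subscript $j$ denotes a column, and $\|x\|_\Sigma^2=x'\Sigma x$. The GLSE is uncorrelated with its difference from the PBE. Therefore
$\Delta_N(\tilde\Sigma)=\operatorname{tr}\{\mathcal I^{-1}(M-Z^*)'\Sigma(M-Z^*)\}$.
Lemmas 1 and 2 give $\mathcal I/N^2\to I$. Thus, uniformly in $\tilde\Sigma$,
\begin{equation}\label{excess}
N^2\Delta_N(\tilde\Sigma)=(1+o(1))\sum_j\|M_j-Z_j^*\|_\Sigma^2 .
\end{equation}
For a fixed stationary PBE as in Theorem 1, Lemma 1 gives $Z=O(N)$ and $X'Z/N^2\to I$. Hence
\begin{equation}\label{renorm}
M-Z=Z(X'Z)^{-1}X'(Z^*-Z)=O\bigl(N^{-1}\|X'(Z-Z^*)\|\bigr).
\end{equation}

\subsection*{Proof of Theorem 1}

Let $\psi_i$ be the autoregressive factor of $g_i$, and let $d^{(i)}$ be the coefficient sequence of $(\psi_i-\phi_i)/(1-z)$. Apply Lemmas 1 and 2 to each monomial of $\xi_j$. This gives $Z_j-Z_j^*=Y+O(1)$, where
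\[
Y_t=d^{(1)}_{t_1-1}\xi_j(0,\tfrac{t_2}N)+d^{(1)}_{N-t_1}\xi_j(1,\tfrac{t_2}N)
+d^{(2)}_{t_2-1}\xi_j(\tfrac{t_1}N,0)+d^{(2)}_{N-t_2}\xi_j(\tfrac{t_1}N,1).
\]
Since $\sum_t|Y_t|=O(N)$, (\ref{renorm}) gives $M_j-Z_j^*=Y+O(1)$.

Extend $Y$ by zero and write $N^{-1}\|Y\|_\Sigma^2=\sum_k\gamma(k)N^{-1}\sum_tY_tY_{t+k}$. The inner averages are uniformly bounded. For fixed $k$, products from different edges contribute $o(1)$ to them. By dominated convergence, the first edge contributes $\int_0^1\xi_j(0,u)^2du$ times
\begin{equation}\label{edge}
\sum_k\gamma(k)\sum_td^{(1)}_td^{(1)}_{t+k_1}=\int\frac{|F-1|^2}{|1-z|^2}\,dm,\qquad F=\psi_1/\phi_1 .
\end{equation}
We have $|F-1|^2=|F|^2-1+2\operatorname{Re}(1-F)$ and $F'(1)=(\log F)'(1)$. By (\ref{fejer}), $2\operatorname{Re}(1-F)$ may be replaced by $-\log|F|^2$ in the integral. Since $|F|^2=f_1/g_1$, (\ref{edge}) equals $D_1$. The other edges are treated in the same way. Sum over $j$ and use (\ref{excess}). \hfill$\Box$

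\subsection*{Proof of Theorem 2}

First take $\tilde\Sigma=G$. The entries of $X$ are bounded, so approximating $W_{\cc}$ by finitely supported sequences gives $X'\iota_{\cc}W_{\cc}=o(N)$. Lemma 2 and (\ref{renorm}) then give $M-Z=o(1)$. By (\ref{iota}) and (\ref{excess}), $N^2\Delta_N(G)\to\sum_{\cc}K(\cc)\Gamma_{\cc}$.

For the lower bound, define the rank of a bivariate polynomial as the rank of its coefficient matrix. Let $l$ be the largest rank in the span of the $\xi_j$. The elements of smaller rank lie in the zero set of a nonzero minor. After a generic rotation of the basis, which preserves $K$ and $\Delta_N$, every $\xi_j$ therefore has rank $l$. By Lemma 1, $G^{-1}X_j$, viewed as an $N\times N$ matrix, has the form required in Lemma 3.

Take any sequence of Kronecker products with $N^2\Delta_N(\tilde\Sigma)$ bounded. As a matrix, $M_j$ equals $\tilde\Sigma_1^{-1}\Xi\tilde\Sigma_2^{-1}$, where $\Xi$ is a linear combination of the regressors. Its rank is thus at most $l$. By (\ref{excess}) and Lemma 2, $H_j=M_j-G^{-1}X_j$ is $O(1)$. By Lemma 3, its entries tend to zero uniformly. Hence $\langle H_j,\iota_{\cc}W\rangle\to0$ for every fixed $W\in\ell^2$. Lemma 2 and (\ref{iota}) now give
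\[
\|M_j-Z_j^*\|_\Sigma^2=\|H_j\|_\Sigma^2+\sum_{\cc}\xi_j(\cc)^2\Gamma_{\cc}+o(1),
\]
which proves the lower bound.

If every $\Gamma_{\cc}$ vanishes, so does every $\tau_{\cc}$. Differencing gives $\hat h(k)=0$ whenever $k_1k_2\ne0$. Then
\[
h(\lambda_1,\lambda_2)=h(\lambda_1,0)+h(0,\lambda_2)-h(0,0)=1 .
\]
The converse is immediate. \hfill$\Box$

\subsection*{Proof of Theorem 3}

Put $\Lambda=\min\{r,(N/r)^{1/(2\nu+1)}\}$ and $\omega=\Lambda/r\le1$. Then
\begin{equation}\label{scales}
\delta=\eta\Lambda^{2\nu}=\frac{\Lambda^{2s}}{(N\omega)^2}\le\frac1{N\omega}.
\end{equation}
We can make $\Lambda$ and $N\omega$ as large as needed by increasing $A$.

By Lemma 4, the functions $v_\zeta=(1+\zeta)/(S+\zeta)$ are regular uniformly in $\zeta\in[0,1]$. They satisfy
\begin{equation}\label{vsize}
1\le v_\zeta\le1/S\le1+C\{(r\lambda)^2+|r\lambda|^{2s}\}.
\end{equation}
Let $w_\zeta$ be given by Lemma 6, and write $n_\zeta=n(w_\zeta)$ and $a_\zeta=a_{w_\zeta}$. By (\ref{vsize}), $n_\zeta=N+O(r)$.

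\medskip\noindent\emph{Step 1: separating the two costs.}
Under (c), every PBE has weights $a\otimes b$ with $a(1)=b(1)=1$. Define
\[
e(a)=n_0\int\frac{|a-a_0|^2}{w_0}\,dm=n_0\int\frac{|a|^2}{w_0}\,dm-1,
\qquad
\E(M)=n_0^2\int(f-S\otimes S)|M|^2dm .
\]
The two forms of $e(a)$ agree because $a-a_0$ is orthogonal to $a_0$ in $L^2(dm/w_0)$. By Lemma 4, $\E$ is a nonnegative quadratic form. For any array $M$,
\[
n_0^2\operatorname{Var}(M'y)=(1+O(\eta))\,n_0^2\int\frac{|M|^2}{w_0\otimes w_0}\,dm+\E(M).
\]
Subject to $M(1,1)=1$, the last integral has minimum $n_0^{-2}$. Hence $n_0^2\operatorname{Var}(\hat\beta_{GLSE})\ge1-C\eta$.

For the reverse bound, let $\bar a=\bm1/N$ and take the Boolean sum (Gordon 1971)
\[
M=a_0\otimes\bar a+\bar a\otimes a_0-\bar a\otimes\bar a
=a_0\otimes a_0-(\bar a-a_0)\otimes(\bar a-a_0).
\]
Its entries sum to one. By orthogonality, $n_0^2\int|M|^2/(w_0\otimes w_0)\,dm=1+e(\bar a)^2$. Since $S\le1$, we have $e(\bar a)\le(1+C\eta)n_0/N-1\le Cr/N$. Both $|\bar a|^2$ and $S|a_0|^2$ are at most $C/(N\lambda)^2$, and $\int\chi\lambda^{-2}d\lambda\le4r$. By (\ref{inter}), $\E(a_0\otimes\bar a)$ and $\E(\bar a\otimes\bar a)$ are $O(\eta)$, and hence so is $\E(M)$.

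Thus $n_0^2\operatorname{Var}(\hat\beta_{GLSE})=1+O(\eta)$. Uniformly over all PBEs,
\begin{equation}\label{master}
1+\Delta_N=(1+O(\eta))\bigl\{(1+e(a))(1+e(b))+\E(a\otimes b)\bigr\}.
\end{equation}

\noindent\emph{Step 2: the lower bound.}
Let $I=[\omega,2\omega]$ and $\alpha=1/(32\pi n_0\omega)$. As $N\omega\ge8$, Lemma 5 gives $n_0\int_I|a_0|^2w_0^{-1}dm\ge4\alpha$. By the triangle inequality,
\begin{equation}\label{dich}
e(a)\le\alpha\quad\Longrightarrow\quad n_0\int_I\frac{|a|^2}{w_0}\,dm\ge\alpha .
\end{equation}
For large $\Lambda$, Lemma 4 gives $h-1\ge c\Lambda^{2s}$ on $I\times I$. So either $e(a)+e(b)>\alpha$, or (\ref{dich}) applies to both factors and $\E(a\otimes b)\ge c\Lambda^{2s}\alpha^2$. In both cases (\ref{scales}) and (\ref{master}) give $\Delta_N\ge c\delta-C\eta$. Since $\eta/\delta=\Lambda^{-2\nu}$, the lower bound follows for large $A$.

\medskip\noindent\emph{Step 3: the upper bound.}
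If $N>r^{2\nu+2}$, take $a=b=a_0$, so that $e(a)=0$. Bound the minimum in (\ref{inter}) by the geometric mean. Lemmas 4 and 5 give
\[
\E(a_0\otimes a_0)\le\frac C{N^2}\Bigl(\int\frac{\chi}{\sqrt S\,\lambda^2}\,dm\Bigr)^2\le\frac{Cr^{2s}}{N^2}=C\delta,
\]
where we used $s>1$.

If $N\le r^{2\nu+2}$, then $\delta=\Lambda^{-2s}=1/(N\omega)$, and we take $a=b=a_\delta$. Introduce $u=\omega/|\lambda|$, so that $r|\lambda|=\Lambda/u$. For even $F$,
\begin{equation}\label{change}
\frac1N\int\frac F{|1-z|^2}\,dm=\frac\delta\pi\int_{\omega/\pi}^\infty F\,\frac{\lambda^2}{|1-z|^2}\,du,
\qquad 1\le\frac{\lambda^2}{|1-z|^2}\le\frac{\pi^2}4 .
\end{equation}
We have the following bounds, whose right sides are integrable on $(0,\infty)$:
\begin{equation}\label{env}
0\le-\log(Sv_\delta)\le C\log(1+u^{-2}),\qquad
\sqrt{\delta S}\,v_\delta\chi\le C(1+u)^{-\min(s,2)} .
\end{equation}
The first follows from (\ref{vsize}), which gives $1/(Sv_\delta)\le1+\delta(1/S-1)\le1+C(u^{-2}+u^{-2s})$. In the second, the left side is at most $1$ by the arithmetic--geometric mean inequality. It is also at most $\sqrt{\delta/S}\,\chi$. This is $O(u^{-s})$ for $u\le\Lambda$ and $O(\Lambda^{-s}(\Lambda/u)^2)$ for $u\ge\Lambda$, which proves the bound.

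Lemma 6, (\ref{change}) and (\ref{env}) give $n_0-n_\delta\le CN\delta$. Since $Sv_\delta\le1$,
\[
e(a_\delta)\le(1+C\eta)\,n_0/n_\delta-1\le C\delta .
\]
Similarly, by (\ref{inter}) and Lemma 5,
\[
\E(a_\delta\otimes a_\delta)\le\frac C\delta\Bigl(\frac1N\int\frac{\sqrt{\delta S}\,v_\delta\chi}{|1-z|^2}\,dm\Bigr)^2\le C\delta .
\]
In both cases (\ref{master}) gives $\Delta_N\le C\delta$. The factors $T_N(1/w_\zeta)$ are autoregressive of order at most $N/2$.

\medskip\noindent\emph{Step 4: the LSE.}
Step 1 gives $\Delta_N\le Cr/N$ for $a=b=\bar a$. The implication (\ref{dich}) holds for any $\omega\in[8/N,1]$. Use it with $\omega=A_0/r$, where $A_0\le A$ is a large constant. Then
$n_0\int_I|\bar a|^2w_0^{-1}dm\le CA_0^{-2s}/(N\omega)<\alpha$.
Hence $e(\bar a)>\alpha\ge cr/N$, and (\ref{master}) completes the proof. \hfill$\Box$

\subsection*{Proof of Theorem 4}

Keep the preceding notation. Now $\Lambda\to\infty$, $\omega\to0$, $\delta=\Lambda^{-2s}=1/(N\omega)$ and $\eta=o(\delta)$. The aliased terms in (\ref{alias}) are $O(r^{-2s})=o(\delta)$. Hence, locally uniformly for $u,u_1,u_2\in(0,\infty)$,
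\begin{equation}\label{lim}
S/\delta\to u^{2s},\qquad \delta(h-1)\to(u_1^2+u_2^2)^{-s}.
\end{equation}
Let $\mathcal J(\varphi)$ denote the functional in the theorem.

\medskip\noindent\emph{Upper bound.}
Fix $U\in C_c^\infty(0,\infty)$. The function $v=v_\delta e^{U(u)}$ is regular, since $1/\omega\le r$. Let $w$ be given by Lemma 6, and put $a=a_w$, $n=n(w)$ and $\varphi_N=Sv$. Then
\[
\varphi_N\to\varphi=\varphi_*e^U,\qquad \varphi_*(u)=u^{2s}/(1+u^{2s}).
\]
As $N\omega\to\infty$, Lemma 5 shows that the average of $\Omega_w$ over any fixed interval of $\lambda/\omega$ tends to $2$. Being bounded, $\Omega_w$ tends to $2$ weak-$*$ in $L^\infty(du)$. It follows that $\Omega_w\otimes\Omega_w$ tends to $4$ weak-$*$.

By (\ref{env}) and (\ref{inter}), the functions $\log\varphi_N$, $\varphi_N-1$ and $\delta(h-1)\varphi_N\otimes\varphi_N$ have integrable majorants. Extended by zero for $u<\omega/\pi$, they therefore converge in $L^1$. Lemmas 5 and 6 and (\ref{change}) give
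\begin{align*}
\frac n{n_0}&=1+\frac{2\delta}\pi\int\log\varphi\,du+o(\delta),\\
n\int\frac{|a|^2}{w_0}\,dm&=(1+O(\eta))\Bigl\{1+\frac1n\int\frac{(\varphi_N-1)\Omega_w}{|1-z|^2}\,dm\Bigr\}\\
&=1+\frac{2\delta}\pi\int(\varphi-1)\,du+o(\delta),\\
\E(a\otimes a)&=\frac{4\delta}{\pi^2}\iint\frac{\varphi(u_1)\varphi(u_2)}{(u_1^2+u_2^2)^s}\,du_1du_2+o(\delta).
\end{align*}
Thus $e(a)=(2\delta/\pi)\int\Psi(\varphi)\,du+o(\delta)$. By (\ref{master}), $\limsup\Delta_N^*/\delta\le\mathcal J(\varphi_*e^U)$.

These functions suffice for the infimum. Indeed, let $\mathcal J(\varphi)<\infty$. We may assume $\varphi\le1$, because truncation at $1$ increases neither term. Replace $\varphi$ by $\varphi_*$ outside $[1/R,R]$. As $R\to\infty$, the value of $\mathcal J$ converges to $\mathcal J(\varphi)$ by dominated convergence, since $\int\Psi(\varphi_*)\,du<\infty$ and
\[
\iint\frac{\varphi_*(u_1)}{(u_1^2+u_2^2)^s}\,du_1du_2=C\int\varphi_*(u)u^{1-2s}du<\infty .
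\]
After the replacement, $\log(\varphi/\varphi_*)$ is integrable, bounded above and compactly supported. Mollifying it changes $\mathcal J$ arbitrarily little. Hence $\limsup\Delta_N^*/\delta\le\kappa_\nu$.

\medskip\noindent\emph{Lower bound.}
Take PBEs with weights $a^{(1)}\otimes a^{(2)}$, along a subsequence on which $\Delta_N/\delta$ tends to $\liminf\Delta_N^*/\delta$. By (\ref{master}), $e(a^{(i)})=O(\delta)$. Define measures on $(0,\infty)$ by
\[
\int U\,d\mu_{i,N}=\frac{\pi n_0}{2\delta}\int U(u)\frac{|a^{(i)}|^2}{w_0}\,dm .
\]
Fix $U\in C_c^\infty(0,\infty)$ with $U>-1$, and apply Lemma 6 to the regular function $v_0/(1+U)$. The resulting $w$ satisfies $\int|a^{(i)}|^2w^{-1}dm\ge1/n(w)$, because $a^{(i)}(1)=1$. Multiplying by $n_0$ and using (\ref{change}), we obtain
\begin{equation}\label{dual}
\frac{\pi\,e(a^{(i)})}{2\delta}\ge\int\log(1+U)\,du-\int U\,d\mu_{i,N}+o(1).
\end{equation}
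Taking $U\le0$ shows that the $\mu_{i,N}$ are bounded on compact sets. Along a further subsequence they converge vaguely to measures $\mu_i$. Let $\varphi_i$ be the density of the absolutely continuous part of $\mu_i$.

By approximation in $L^1(du+d\mu_i)$, the limiting form of (\ref{dual}) holds for bounded Borel $U$ with compact support and $\inf U>-1$. Choose
\[
1+U=\min\{R,\max(1/R,1/\varphi_i)\}
\]
on $[1/R,R]$, off a Lebesgue null set carrying the singular part of $\mu_i$, and put $U=0$ elsewhere. Then $\log(1+U)-U\varphi_i$ is nonnegative and tends to $\Psi(\varphi_i)$ almost everywhere as $R\to\infty$, where $\Psi(0)=\infty$. By Fatou's lemma,
\[
\liminf\frac{e(a^{(i)})}\delta\ge\frac2\pi\int\Psi(\varphi_i)\,du .
\]
In particular $\varphi_i>0$ almost everywhere. Since $h\ge1$, vague convergence and (\ref{lim}) also give
\[
\liminf\frac{\E(a^{(1)}\otimes a^{(2)})}\delta\ge\frac4{\pi^2}\iint\frac{\varphi_1(u_1)\varphi_2(u_2)}{(u_1^2+u_2^2)^s}\,du_1du_2 .
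\]
Finally, put $\varphi=\sqrt{\varphi_1\varphi_2}$. Then $\Psi(\varphi_1)+\Psi(\varphi_2)\ge2\Psi(\varphi)$ and
\[
\varphi_1(u_1)\varphi_2(u_2)+\varphi_2(u_1)\varphi_1(u_2)\ge2\varphi(u_1)\varphi(u_2).
\]
The kernel is symmetric, so (\ref{master}) gives $\liminf\Delta_N^*/\delta\ge\mathcal J(\varphi)\ge\kappa_\nu$. Hence $\Delta_N^*/\delta\to\kappa_\nu$, and Theorem 3 shows that $0<\kappa_\nu<\infty$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item B\"ottcher, A. and Silbermann, B. (2006). \emph{Analysis of Toeplitz Operators}, 2nd ed. Springer.
\item Genton, M. G. (2007). Separable approximations of space-time covariance matrices. \emph{Environmetrics} 18, 681--695.
\item Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.
\item Gordon, W. J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. \emph{SIAM J. Numer. Anal.} 8, 158--177.
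\item Grenander, U. and Rosenblatt, M. (1957). \emph{Statistical Analysis of Stationary Time Series}. Wiley.
\item Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.
\item Hirano, T. (2012). Pseudo best estimator by a separable approximation of spatial covariance structures. arXiv:1212.6596.
\item Li, Z. (2026). Structured preconditioning in affine-invariant geometry: projection, certificates, and Kronecker separation. arXiv:2607.12286.
\item Mat\'ern, B. (1960). \emph{Spatial Variation}. Meddelanden fr\aa n Statens Skogsforskningsinstitut 49(5).
\item Pfirsch, B. (2018). A Szeg\H{o} limit theorem for translation-invariant operators on polygons. arXiv:1807.04714.
\item Toyooka, Y. (1985). Second-order risk comparison of SLSE with GLSE and MLE in a regression with serial correlation. \emph{J. Multivariate Anal.} 17, 107--126.
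\item Toyooka, Y. (1986). Second-order risk structure of GLSE and MLE in a regression with a linear process. \emph{Ann. Statist.} 14, 1214--1225.
\item Yajima, Y. and Matsuda, Y. (2008). Asymptotic properties of the LSE of a spatial regression in both weakly and strongly dependent stationary random fields. CIRJE discussion paper, University of Tokyo.
\end{list}

\end{document}
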